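# Iterative Algorithm with Prescribed Powers and Almost Geometric Residual Decay for Finitely Many Commuting Asymptotically Nonexpansive Mappings in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for asymptotically nonexpansive mappings treat the evaluation of a power $T^mx$ as one step. Counting in this way, we show that the relative residual $\varepsilon$ can be reached deterministically in $O(\log\frac1\varepsilon\,(\log\log\frac1\varepsilon)^2)$ steps, for a fixed number of commuting asymptotically nonexpansive mappings with a common fixed point in Hilbert space. The method is a Mann iteration followed by one power of each mapping. Its exponents are prescribed in advance from $\varepsilon$, the number of mappings and their Lipschitz constants. In infinite dimension, every deterministic method needs at least $\log_2\frac1\varepsilon$ steps in the worst case. It needs at least of order $\varepsilon^{-2}$ steps if commutativity is dropped, or if the output must also be close to the solution set of a split equilibrium problem.

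2020 *Mathematics Subject Classification*. Primary 47J26; Secondary 47H09, 68Q25

*Keywords*. asymptotically nonexpansive mappings; Mann iteration; oracle complexity; split equilibrium problems; Hilbert spaces.

## 1. Introduction

In what follows, $\mathbb N=\{1,2,\dots\}$, $\mathbb N_0=\mathbb N\cup\{0\}$, and $C$ is a nonempty convex subset of a real Hilbert space $H$. We write $d(x,K)$ for the distance from $x$ to a set $K$. Following Goebel and Kirk [1], a mapping $T:C\to C$ is *asymptotically nonexpansive* with the sequence $\{k_n\}\subset[1,\infty)$ if $k_n\to1$ and each $T^n$ is $k_n$-Lipschitz. The nonexpansive mappings correspond to $k_n\equiv1$. For a family $\mathbf T=(T_1,\dots,T_l)$, the set of common fixed points is $Fix(\mathbf T)$, and the *residual* of $y\in C$ is $\max_i\|y-T_iy\|$.

Let $C\subset H_1$ and $Q\subset H_2$ be closed convex subsets of Hilbert spaces, and let $A:H_1\to H_2$ be bounded and linear. For a bifunction $F$ on $C\times C$, put $EP(F)=\{z\in C:F(z,y)\ge0\ \forall y\in C\}$. Given a second bifunction $G$ on $Q\times Q$, the split equilibrium problem [2] asks for a point of
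$$\Omega=\{z\in EP(F):Az\in EP(G)\}.$$

In 2017, Wang and Chen [3] approximated a point of $Fix(\mathbf T)\cap\Omega$ by
$$u_n=T^F_{r_n}\big(I-\gamma A^*(I-T^G_{s_n})A\big)x_n,\qquad x_{n+1}=\alpha_nf(x_n)+\frac{1-\alpha_n}{l}\sum_{i=1}^lT_i^nu_n. \tag{1.1}$$
Here $f$ is a contraction and $T_r^F$, $T_s^G$ are resolvents. Among their hypotheses are $(k_n-1)/\alpha_n\to0$ and
$$\lim_{n\to\infty}\sup_{x\in K}\|T_i^{n+1}x-T_i^nx\|=0\quad\text{for each } i \text{ and each bounded }K\subset C. \tag{Γ}$$

Like the iteration of Schu [4], the scheme (1.1) uses a whole power of a mapping within a single step. We therefore define a *call* to be one evaluation $(i,m,y)\mapsto T_i^my$, whatever the size of $m$. In (1.1) the powers serve to bring the Lipschitz constants close to 1. We ask what else they can do: *if the exponents are chosen well, but before the mappings are known, how small a residual can be guaranteed after $n$ calls?*

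When every exponent equals 1, the answer is known. Let $T$ be nonexpansive and $D=d(x_0,Fix(T))$. The iteration $x_{n+1}=\frac12(x_n+Tx_n)$ has residual $O(D/\sqrt n)$; see [5, 6]. Lieder [7] proved the bound $2D/(n+1)$ for Halpern's iteration, and Park and Ryu [8] showed that no deterministic method improves it in high dimension. Recently, Jang and Ryu [9] showed that higher derivatives of a smooth mapping do not help either. For Schu's iteration, quantitative bounds under $\sum(k_n-1)<\infty$ are given in [10]. We know of no deterministic method, with or without powers, whose guarantee for all nonexpansive mappings is better than order $1/n$.

In this paper we construct, for each $n\ge2$, exponents $m_1,\dots,m_n$ such that the iteration
$$x_k=\tfrac12\big(x_{k-1}+T^{m_k}x_{k-1}\big),\qquad k=1,\dots,n, \tag{1.2}$$
satisfies
$$\|x_n-Tx_n\|\le c'\exp\Big(-\frac{cn}{\log^2n}\Big)\,d(x_0,Fix(T)) \tag{1.3}$$
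for every nonexpansive $T:C\to C$ with a fixed point. The constants $c,c'>0$ are absolute. No error bound, compactness or condition (Γ) is needed.

The result extends to finitely many commuting asymptotically nonexpansive mappings with a common fixed point. The sequence $\{k_n\}$ then affects the exponents but not the number of calls (Theorems 3.1 and 3.2). Theorem 3.3 shows that no deterministic method beats order $2^{-n}$ in infinite dimension. It also shows that order $n^{-1/2}$ cannot be beaten for noncommuting families, or when the distance to $\Omega$ is added to the residual. Corollary 3.2 inserts the construction into (1.1).

For linear $T$, the classical identity $\prod_{j<J}\frac12(I+T^{2^j})=2^{-J}\sum_{k<2^J}T^k$ already gives a geometric rate. For nonlinear $T$ it holds approximately along an almost periodic orbit. We show this by the variance argument familiar from the nonlinear ergodic theory of Baillon [11]; see also Bruck [12]. But finding an almost periodic orbit is again a fixed point problem, for a power of $T$. Our main step is to turn this circle into a recursion that doubles the number of correct digits at little more than twice the cost. Its pattern resembles a multigrid W-cycle.

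## 2. Preliminaries

The first three lemmas are known and are used only in Corollary 3.2. In them $C$ is closed. We impose the usual conditions on a bifunction $F:C\times C\to\mathbb R$, for all $x,y,z\in C$:

(A1) $F(x,x)=0$;
(A2) $F(x,y)+F(y,x)\le0$;
(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** [13, 14] *Assume* (A1)–(A4). *For $x\in H$ and $r>0$, there is exactly one $z=T_r^Fx\in C$ with $F(z,y)+\frac1r\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $T^F_r$ is firmly nonexpansive, and $Fix(T_r^F)=EP(F)$ is closed and convex. If $r'\ge r$, then $\|T^F_{r'}x-T^F_rx\|\le\|x-T^F_{r'}x\|$, and hence $\|x-T_r^Fx\|\le2\|x-T^F_{r'}x\|$.*

**Lemma 2.2** [1, 15] *If $T:C\to C$ is asymptotically nonexpansive, then $Fix(T)$ is closed and convex. If $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$.*

**Lemma 2.3** [16] *Suppose that $a_n\ge0$ and $a_{n+1}\le(1-\delta_n)a_n+\delta_nt_n$, where $\delta_n\in(0,1)$, $\sum\delta_n=\infty$ and $\limsup t_n\le0$. Then $a_n\to0$.*

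For the rest of this section, $l$ is fixed and $\mathbf T=(T_1,\dots,T_l)$ consists of pairwise commuting nonexpansive self-mappings of $C$. We assume neither that $C$ is closed nor that fixed points exist. For $a\in\mathbb N_0^l$ and $M\in\mathbb N$, put
$$\mathbf T^a=T_1^{a_1}\cdots T_l^{a_l},\qquad \omega_{\mathbf T}(x,M)=\operatorname{diam}\{\mathbf T^ax:a\in\{0,\dots,M\}^l\}.$$
We omit the subscript when the family is $\mathbf T$. Define an increasing sequence of convex sets by
$$D_0(x)=\{x\},\qquad D_{t+1}(x)=\operatorname{co}\bigcup_{a\in\{0,1\}^l}\mathbf T^aD_t(x).$$
Then $\mathbf T^aD_t(x)\subset D_{t+\max_ia_i}(x)$, and $p\in D_t(x)$ implies $D_{t'}(p)\subset D_{t+t'}(x)$.

**Lemma 2.4** $\operatorname{diam}D_M(x)\le2\omega(x,M)$.

*Proof.* We claim that for $0\le t\le M$,
$$\|y-\mathbf T^bx\|\le\omega(x,M),\qquad\forall y\in D_t(x),\ \forall b\in\{t,\dots,M\}^l.$$
This is clear for $t=0$. Suppose that it holds for $t<M$, and let $y\in D_t(x)$, $a\in\{0,1\}^l$ and $b\in\{t+1,\dots,M\}^l$. Then
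$$\|\mathbf T^ay-\mathbf T^bx\|\le\|y-\mathbf T^{b-a}x\|\le\omega(x,M).$$
Since balls are convex, the claim holds for $t+1$. The case $t=M$ puts $D_M(x)$ in a ball of radius $\omega(x,M)$. □

Consider an orbit $v_a=\mathbf T^av_0$. For a finite nonempty set $\Lambda\subset\mathbb N_0^l$, let $\mu_\Lambda$ be the mean of the points $v_a$, $a\in\Lambda$. Put
$$\psi_\Lambda(z)=\frac1{|\Lambda|}\sum_{a\in\Lambda}\|z-v_a\|^2=\|z-\mu_\Lambda\|^2+V_\Lambda, \tag{2.1}$$
where $V_\Lambda=\psi_\Lambda(\mu_\Lambda)$. For $z\in C$ and $b\in\mathbb N_0^l$ we have
$$\psi_{\Lambda+b}(\mathbf T^bz)\le\psi_\Lambda(z),\qquad V_{\Lambda+b}\le V_\Lambda. \tag{2.2}$$
The first inequality holds because $\mathbf T^b$ is nonexpansive. The second follows from it with $z=\mu_\Lambda$.

A *grid of side $q$* is a set $\Lambda=\prod_{i=1}^l\{0,h_i,2h_i,\dots,q-h_i\}$, where each mesh $h_i$ divides $q$. With $e_i$ the $i$-th unit vector, telescoping gives
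$$\psi_\Lambda(z)-\psi_{\Lambda+h_ie_i}(z)=\frac1{|\Lambda|}\sum_{a\in\Lambda,\ a_i=0}\big(\|z-v_a\|^2-\|z-v_{a+qe_i}\|^2\big). \tag{2.3}$$
This sum has $|\Lambda|h_i/q$ terms.

**Lemma 2.5** *For $x\in C$ and $L\in\mathbb N$, there is $p\in D_L(x)$ such that*
$$\|p-x\|\le\omega(x,L),\qquad\max_i\|p-T_ip\|\le\frac{2\omega(x,L)}{\sqrt L}.$$

*Proof.* Take $v_0=x$, $\Lambda=\{0,\dots,L-1\}^l$ and $p=\mu_\Lambda$. The first estimate is clear. Since $T_ip\in D_L(x)$, formulas (2.1)–(2.3) and Lemma 2.4 give
$$\|T_ip-p\|^2=\psi_\Lambda(T_ip)-\psi_\Lambda(p)\le\psi_\Lambda(T_ip)-\psi_{\Lambda+e_i}(T_ip)\le\frac{4\omega(x,L)^2}{L}.\qquad\square$$

A *schedule* $w$ is a finite list of pairs $(i,m)$, where $1\le i\le l$ and $m\in\mathbb N$. Its length is $|w|$, and the sum of its exponents $m$ is $\Sigma(w)$. Let $\mathbf T_w$ be obtained by applying the mappings $\frac12(I+T_i^m)$ in the listed order. Then $\mathbf T_w$ is nonexpansive, it takes $|w|$ calls to evaluate, and $\mathbf T_wx\in D_{\Sigma(w)}(x)$.

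For a power of two $q\ge2$, let $b_q$ be the schedule which lists
$$(i,q/2),\ (i,q/4),\ \dots,\ (i,1)$$
for $i=1,\dots,l$ in turn. Thus $|b_q|=l\log_2q$ and $\Sigma(b_q)<lq$.

**Lemma 2.6** *Suppose that $\max_i\|p-T_i^qp\|\le\tau$ and $\operatorname{diam}D_{(l+1)q}(p)\le\Delta$. Then*
$$\omega(\mathbf T_{b_q}p,\,q)\le4\sqrt{l\tau\Delta}.$$

*Proof.* Take $v_0=p$. By commutativity, $\|v_{a+qe_i}-v_a\|\le\tau$ for all $a$ and $i$. So for every grid $\Lambda$ of side $q$, (2.3) gives
$$\psi_\Lambda(z)\le\psi_{\Lambda+h_ie_i}(z)+\frac{2\tau\Delta h_i}{q},\qquad\forall z\in D_{(l+1)q}(p). \tag{2.4}$$
Suppose that $h_i\ge2$, and put $\Lambda'=\Lambda+\frac{h_i}2e_i$. Using (2.4) with $z=\mu_{\Lambda+h_ie_i}$, and then (2.2), we get
$$V_\Lambda\le V_{\Lambda+h_ie_i}+\frac{2\tau\Delta h_i}q\le V_{\Lambda'}+\frac{2\tau\Delta h_i}q.$$
Hence, by (2.1) and (2.2), every $y\in C$ satisfies
$$\|T_i^{h_i/2}y-\mu_{\Lambda'}\|^2\le\psi_\Lambda(y)-V_{\Lambda'}\le\|y-\mu_\Lambda\|^2+\frac{2\tau\Delta h_i}q.$$
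The set $\Lambda\cup\Lambda'$ is the grid in which $h_i$ is halved, and its mean is $\frac12(\mu_\Lambda+\mu_{\Lambda'})$. By convexity of the squared norm,
$$\Big\|\tfrac12\big(y+T_i^{h_i/2}y\big)-\mu_{\Lambda\cup\Lambda'}\Big\|^2\le\|y-\mu_\Lambda\|^2+\frac{\tau\Delta h_i}q. \tag{2.5}$$

Start with all meshes equal to $q$, so that $\Lambda=\{0\}$ and $\mu_\Lambda=p$. Apply (2.5) at each step of $b_q$. For each $i$, the ratios $h_i/q$ that occur have sum less than 2. Writing $y=\mathbf T_{b_q}p$ and, from now on, $\Lambda=\{0,\dots,q-1\}^l$, we obtain
$$\|y-\mu_\Lambda\|^2\le2l\tau\Delta.$$
For this grid, (2.4) and (2.2) show that
$$\|T_iz-\mu_\Lambda\|^2\le\|z-\mu_\Lambda\|^2+\frac{2\tau\Delta}q\qquad\text{whenever }T_iz\in D_{(l+1)q}(p).$$
All the points $\mathbf T^ay$ with $a\in\{0,\dots,q\}^l$ lie in $D_{(l+1)q}(p)$. At most $lq$ applications of the last inequality therefore give $\|\mathbf T^ay-\mu_\Lambda\|^2\le4l\tau\Delta$, and the lemma follows. □

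We say that a schedule $w$ has *type* $(\varepsilon,L,M)$ if $\Sigma(w)+L\le M$ and
$$\omega_{\mathbf T}(\mathbf T_wx,L)\le\varepsilon\,\omega_{\mathbf T}(x,M)$$
for all $H$, $C$ and $\mathbf T$ as above and all $x\in C$. If $w$ has type $(\varepsilon,L,M)$ and $w'$ has type $(\varepsilon',L',L)$, then $w$ followed by $w'$ has type $(\varepsilon\varepsilon',L',M)$.

**Lemma 2.7** *For all $\varepsilon>0$ and $L\in\mathbb N$, there are a power of two $M$ and a schedule of type $(\varepsilon,L,M)$ whose exponents all equal 1.*

*Proof.* Let $w$ consist of $n$ repetitions of the cycle $(1,1),\dots,(l,1)$, and let $Z$ be the mapping given by one cycle. Take a power of two $M\ge\max\{16l^2(n+1)^2,\ ln+L\}$. Put $\sigma=\omega(x,M)$, and let $p$ be given by Lemma 2.5 with $M$ in place of $L$.

Consider a step $y'=\frac12(y+T_iy)$ within the first $n+1$ cycles started at $x$. The points $y$, $T_iy$ and $p$ lie in $D_M(x)$, which has diameter at most $2\sigma$. Also $\|T_iy-p\|\le\|y-p\|+2\sigma/\sqrt M$. Thus
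$$\|y'-y\|^2=\tfrac12\|y-p\|^2+\tfrac12\|T_iy-p\|^2-\|y'-p\|^2\le\|y-p\|^2-\|y'-p\|^2+\frac{4\sigma^2}{\sqrt M}.$$
Let $\theta_k$ be the sum of the squared lengths of the $l$ steps from $Z^kx$ to $Z^{k+1}x$. Then
$$\theta_k\le\|Z^kx-p\|^2-\|Z^{k+1}x-p\|^2+\frac{\sigma^2}{n+1},\qquad 0\le k\le n, \tag{2.6}$$
so that $\sum_{k=0}^n\theta_k\le2\sigma^2$. The numbers $\|Z^{k+1}x-Z^kx\|^2$ are nonincreasing and at most $l\theta_k$. Hence $\|Z^{n+1}x-Z^nx\|^2\le2l\sigma^2/(n+1)$. Returning to (2.6), we get
$$\theta_n\le\Big(4\sqrt{\frac{2l}{n+1}}+\frac1{n+1}\Big)\sigma^2.$$
Each $I-T_i$ is 2-Lipschitz, so the residual of $Z^nx$ is at most twice the total length of the next $l$ steps. It is therefore at most $2\sqrt{l\theta_n}$, and
$$\omega(Z^nx,L)\le4lL\sqrt{l\theta_n}.$$
This is at most $\varepsilon\sigma$ for some $n$ depending only on $l$, $L$ and $\varepsilon$. □

Let $w[q]$ be obtained by multiplying every exponent of $w$ by $q$ and then appending $b_q$.

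**Lemma 2.8** *Let $w$ have type $(\varepsilon,L,M)$, where $\varepsilon\le1$ and $L\ge(16l/\varepsilon)^2$. Then, for every power of two $q\ge2$, the schedule $w[q]$ has type $(4\varepsilon,q,2qM)$.*

*Proof.* Since $\Sigma(w)+L\le M$ and $l+1\le L\le M$, we have
$$q\big(\Sigma(w)+L+l+1\big)\le2qM. \tag{2.7}$$
In particular, $\Sigma(w[q])+q\le2qM$.

Put $\sigma=\omega_{\mathbf T}(x,2qM)$, $\mathbf S=(T_1^q,\dots,T_l^q)$ and $y=\mathbf S_wx$. Then $\mathbf T_{w[q]}x=\mathbf T_{b_q}y$ and
$$\omega_{\mathbf S}(y,L)\le\varepsilon\,\omega_{\mathbf S}(x,M)\le\varepsilon\sigma.$$
Lemma 2.5, applied to $\mathbf S$ and $y$, gives a point $p$ with
$$\|p-y\|\le\varepsilon\sigma,\qquad\max_i\|p-T_i^qp\|\le\frac{2\varepsilon\sigma}{\sqrt L}\le\frac{\varepsilon^2\sigma}{8l}.$$
In terms of the sets $D_t$ of the family $\mathbf T$, we have $y\in D_{q\Sigma(w)}(x)$ and $p\in D_{qL}(y)$. By (2.7), $D_{(l+1)q}(p)\subset D_{2qM}(x)$, and the latter set has diameter at most $2\sigma$. Lemma 2.6 now gives $\omega_{\mathbf T}(\mathbf T_{b_q}p,q)\le2\varepsilon\sigma$. Since each $\mathbf T^a\mathbf T_{b_q}$ is nonexpansive,
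$$\omega_{\mathbf T}(\mathbf T_{b_q}y,q)\le\omega_{\mathbf T}(\mathbf T_{b_q}p,q)+2\|p-y\|\le4\varepsilon\sigma.\qquad\square$$

## 3. Main Results

**Theorem 3.1** *For each $l\in\mathbb N$ there is a constant $c_l$ with the following property. Let $0<\varepsilon\le\frac14$ and $N=\log_2(1/\varepsilon)$. Then there is a schedule $w$, depending only on $l$ and $\varepsilon$, such that:*

(i) *$|w|\le c_lN(\log_2N)^2$, and the exponents of $w$ are powers of two not exceeding $2^{c_lN\log_2N}$;*

(ii) *for every family $\mathbf T$ of $l$ commuting nonexpansive self-mappings of a convex subset $C$ of a Hilbert space,*
$$\max_i\|\mathbf T_wx-T_i\mathbf T_wx\|\le\varepsilon\|x-p\|,\qquad\forall x\in C,\ \forall p\in Fix(\mathbf T).$$

**Remark 3.1.** The mean $p$ in the proof of Lemma 2.8 is never computed. Had we applied Lemma 2.6 directly to the computed point $y$, the accuracy would have dropped from $\varepsilon$ to order $\sqrt\varepsilon$, cancelling the gain from using a schedule twice. The comparison with $p$ reduces this loss to a factor of 4.

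*Proof.* Let $\beta=\lceil\log_2l\rceil$, and for $j\in\mathbb N_0$ put
$$\varepsilon_j=2^{-2^j-4},\qquad L_j=\big(2^{\beta+4}/\varepsilon_j\big)^2.$$
Then $\varepsilon_{j+1}=16\varepsilon_j^2$, and $L_j$ is a power of two with $L_j\ge(16l/\varepsilon_j)^2$.

We first construct schedules $w_j$ of type $(\varepsilon_j,L_j,M_j)$, where $M_j$ is a power of two. Lemma 2.7 supplies $w_0$ and $M_0$, which depend only on $l$. Given $w_j$ and $M_j$, put
$$q=L_{j+1},\qquad q'=2qM_j,\qquad M_{j+1}=2q'M_j,$$
and define
$$w_{j+1}=w_j[q']\ \text{ followed by }\ w_j[q]. \tag{3.1}$$
By Lemma 2.8, the two parts have types $(4\varepsilon_j,q',M_{j+1})$ and $(4\varepsilon_j,q,q')$. Hence $w_{j+1}$ has type $(\varepsilon_{j+1},L_{j+1},M_{j+1})$. All the exponents of $w_j$ are powers of two and are at most $M_j$.

Next we estimate the lengths. Put $\nu_j=\log_2M_j$. Since $M_{j+1}=4L_{j+1}M_j^2$,
$$\nu_{j+1}=2\nu_j+2^{j+2}+2\beta+18.$$
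Dividing by $2^{j+1}$ and summing, we get
$$\nu_j\le2^j\big(\nu_0+(\beta+11)j\big). \tag{3.2}$$
By (3.1),
$$|w_{j+1}|=2|w_j|+l\log_2(qq')\le2|w_j|+2l\nu_{j+1}.$$
Dividing by $2^{j+1}$ again and using (3.2), we get
$$|w_j|\le2^j\Big(|w_0|+2lj\big(\nu_0+(\beta+11)j\big)\Big). \tag{3.3}$$

Finally, take $j=\lceil\log_2N\rceil$ and $w=w_j$. Since $2^j<2N$ and $j\le2\log_2N$, assertion (i) follows from (3.2) and (3.3). If $p\in Fix(\mathbf T)$, the orbit of $x$ lies in the ball of radius $\|x-p\|$ about $p$. So $y=\mathbf T_wx$ satisfies
$$\|y-T_iy\|\le\omega(y,L_j)\le\varepsilon_j\,\omega(x,M_j)\le2\varepsilon_j\|x-p\|\le\varepsilon\|x-p\|.\qquad\square$$

**Theorem 3.2** *For each $l\in\mathbb N$ there is a constant $c_l'$ with the following property. Let $0<\varepsilon\le\frac14$, $N=\log_2(1/\varepsilon)$, and let $\{k_n\}\subset[1,\infty)$ tend to 1. Let $w$ be the schedule of Theorem 3.1 for $2l$ mappings and accuracy $\varepsilon/8$. Then there is $m\in\mathbb N$, depending only on $l$, $\varepsilon$ and $\{k_n\}$, such that the following holds.*

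*Let $T_1,\dots,T_l:C\to C$ be commuting asymptotically nonexpansive mappings with the sequence $\{k_n\}$, and put*
$$\mathbf S=(T_1^m,T_1^{m+1},\dots,T_l^m,T_l^{m+1}),\qquad W=T_1^m\cdots T_l^m\,\mathbf S_w.$$
*Then $W$ takes at most $c_l'N(\log_2N)^2$ calls to evaluate, and for all $x\in C$ and $p\in Fix(\mathbf T)$,*
$$\max_i\|Wx-T_iWx\|\le\varepsilon\|x-p\|,\qquad\|Wx-p\|\le(1+\varepsilon)\|x-p\|. \tag{3.4}$$

*Proof.* We first show that there is $\lambda>1$, depending only on $l$ and $\varepsilon$, such that
$$\max_{j\le 2l}\|\mathbf S_wx-S_j\mathbf S_wx\|\le\frac\varepsilon4\|x-p\| \tag{3.5}$$
for every family $\mathbf S$ of $2l$ commuting $\lambda$-Lipschitz self-mappings of a convex set in a Hilbert space, every point $x$ of that set and every $p\in Fix(\mathbf S)$. We use a standard ultraproduct argument; compare [17].

If there is no such $\lambda$, then for each $k$ there is a counterexample $(H_k,C_k,\mathbf S_k,x_k,p_k)$ with $\lambda=1+1/k$. Necessarily $x_k\ne p_k$. After translating and scaling, we may assume that $p_k=0$ and $\|x_k\|=1$.

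Let $\widetilde H$ be the ultraproduct of the spaces $H_k$ along a free ultrafilter. It is a Hilbert space, and the classes of bounded sequences $(u_k)$ with $u_k\in C_k$ form a convex subset $\widetilde C$. The formulas $\widetilde S_j[(u_k)]=[(S_{k,j}u_k)]$ define commuting nonexpansive self-mappings of $\widetilde C$ which fix 0. For the unit vector $\tilde x=[(x_k)]$ we have $\widetilde{\mathbf S}_w\tilde x=[((\mathbf S_k)_wx_k)]$, so this point has residual at least $\varepsilon/4$. Theorem 3.1 bounds the same residual by $\varepsilon/8$. This contradiction proves (3.5).

Decrease $\lambda$ so that also $\lambda^{\Sigma(w)+l}\le1+\varepsilon$, and choose $m$ with $k_m,k_{m+1}\le\lambda$. Then $W$ is $(1+\varepsilon)$-Lipschitz and fixes $p$, which gives the second inequality in (3.4). With $y=\mathbf S_wx$, commutativity and (3.5) give
$$\|Wx-T_iWx\|\le\lambda^{l-1}\|T_i^my-T_i^{m+1}y\|\le2\cdot\frac\varepsilon2\|x-p\|.$$
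Every power of a member of $\mathbf S$ is a power of some $T_i$. So $W$ takes $|w|+l$ calls. □

We turn to lower bounds. A *deterministic algorithm* may choose each call, and its output, as an arbitrary function of the earlier answers. The proof uses the resisting oracle method of Nemirovsky and Yudin [18]. Part (a) adapts the cyclic example in [8]. Part (b) is modelled on the lower bound in [18] for a maximum of linear functions.

**Theorem 3.3** *Let $H=\mathbb R\times\ell^2$. Consider a deterministic algorithm which makes at most $n$ calls to a nonexpansive mapping $T:H\to H$ and outputs $y\in H$.*

(a) *There is an affine nonexpansive $T$, with $Fix(T)\neq\emptyset$, for which*
$$\|y-Ty\|\ge\sqrt3\;2^{-n}\,d(0,Fix(T))>0.$$

(b) *Let $\Omega=\{0\}\times\ell^2$. There is a nonexpansive $T$, with $T^2=T$ and $Fix(T)\cap\Omega\ne\emptyset$, for which*
$$\|y-Ty\|+d(y,\Omega)\ge\frac{d(0,Fix(T)\cap\Omega)}{\sqrt{n+1}}>0.$$

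**Remark 3.2.** The set $\Omega$ in (b) is the solution set of the split equilibrium problem with $C=H$, $Q=\{0\}\subset\mathbb R$, $F=G=0$ and $A(t,x)=t$. The mapping $T$ satisfies (Γ), since $T^2=T$. Thus one known scalar constraint destroys the acceleration. Moreover, $d(y,\Omega)=\|y-P_\Omega y\|$, where $P_\Omega$ is the metric projection. So the pair $(T,P_\Omega)$ shows that commutativity cannot be omitted from Theorems 3.1 and 3.2.

*Proof.* We may assume that exactly $n$ calls are made. Let the $k$-th call ask for $T^{m_k}y_k$, and write $y_{n+1}=y$.

(a) Put $L=2^{n+1}$. Index the standard basis $e_j$ of $\mathbb R^L$ by $j\in\mathbb Z/L\mathbb Z$, and let $\mathbf 1=\sum_je_j$. Let $U$ be the cyclic shift, $Ue_j=e_{j+1}$, and define an affine isometry by
$$B\xi=U\xi+e_0-\mathbf 1/L.$$
The points $o_j=B^j0$ satisfy $o_{j+1}-o_j=e_j-\mathbf 1/L$, so they have period $L$. The vector $\xi^*$ with coordinates $\xi^*_j=\frac{L-1}{2L}-\frac jL$, $0\le j<L$, is fixed by $B$, and
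$$\|\xi^*\|^2=\frac{L^2-1}{12L}<\frac L{12}.$$

Put $I_0=\{0\}$, $I_k=I_{k-1}\cup(I_{k-1}+m_k)\subset\mathbb Z/L\mathbb Z$ and $E_k=\operatorname{span}\{o_j:j\in I_k\}$. Since $o_0=0$, the space $E_k$ is also the affine hull of these points. Hence $B^{m_k}E_{k-1}\subset E_k$. Put $E_{n+1}=\mathbb R^L$.

We build a linear isometry $J:\mathbb R^L\to H$ while the algorithm runs. Suppose that $J$ is defined on $E_{k-1}$ when $y_k$ is announced. Let $\xi_k\in E_{k-1}$ be such that $J\xi_k$ is the orthogonal projection of $y_k$ onto $JE_{k-1}$. Extend $J$ isometrically to $E_k$ so that $J(E_k\ominus E_{k-1})$ is orthogonal to $y_1,\dots,y_k$. If $k\le n$, give the answer $JB^{m_k}\xi_k$.

At the end, $J^*y_k=\xi_k$ for every $k$. So all the answers are correct for the affine nonexpansive mapping $T=JBJ^*$, which fixes $J\xi^*$ and does not fix 0. Write $\xi_{n+1}=\sum_{j\in I_n}c_jo_j$ with $\sum c_j=1$. Since $|I_n|\le2^n$,
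$$\|y-Ty\|^2\ge\|\xi_{n+1}-B\xi_{n+1}\|^2=\Big\|\sum_{j\in I_n}c_je_j-\frac{\mathbf 1}L\Big\|^2=\sum_{j\in I_n}c_j^2-\frac1L\ge\frac1L.$$
Thus $\|y-Ty\|\ge(\sqrt{12}/L)\|\xi^*\|$, which proves (a).

(b) For orthonormal vectors $g_1,\dots,g_{n+1}\in\ell^2$, put
$$K_j=\{(t,x):t+\langle x,g_j\rangle\ge1\},\qquad R_j=2P_{K_j}-I,\qquad T=R_{n+1}\cdots R_1.$$
Each $R_j$ is nonexpansive, and
$$R_j(t,x)=(t+v,\ x+vg_j),\qquad v=\max\{0,\ 1-t-\langle x,g_j\rangle\}.$$
So $R_j$ maps $H$ into $K_j$, fixes $K_j$ pointwise and maps every $K_i$ into itself. Hence $T$ is a retraction onto $\bigcap_jK_j$, and $T^m=T$ for all $m\in\mathbb N$.

Suppose that $x$ is orthogonal to $g_k,\dots,g_{n+1}$. Then the first coordinate of $R_k\cdots R_1(t,x)$ is at least 1, and the remaining reflections do not move this point. In particular, $T(t,x)$ is determined by $(t,x)$ and $g_1,\dots,g_k$.

We may therefore choose $g_k$ after $y_k$ is announced, orthogonal to $g_1,\dots,g_{k-1}$ and to the second components of $y_1,\dots,y_k$, and answer every call correctly. For the output $y=(t,x)$, the first coordinate of $Ty$ is at least 1. Thus
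$$\|y-Ty\|+d(y,\Omega)\ge1-t+|t|\ge1.$$
The set $Fix(T)\cap\Omega$ does not contain 0, but it contains $(0,\sum_jg_j)$, which has norm $\sqrt{n+1}$. This proves (b). □

For one nonexpansive mapping, Theorem 3.1 gives the estimate announced in the introduction.

**Corollary 3.1** *There are absolute constants $c,c'>0$ and, for each $n\ge2$, exponents $m_1,\dots,m_n$ depending only on $n$, such that the iteration* (1.2) *satisfies* (1.3) *for every nonexpansive $T:C\to C$ with $Fix(T)\ne\emptyset$ and every $x_0\in C$.*

*Proof.* We may assume that $c_1\ge1$. For large $n$, apply Theorem 3.1 with $l=1$ and $N=n/(c_1(\log_2n)^2)$. The schedule has length at most $n$. Complete it by steps with exponent 1, which do not increase the residual. For the finitely many remaining $n$, take all exponents equal to 1, use the bound $2d(x_0,Fix(T))$ and enlarge $c'$. □

Finally, we replace the average of powers in (1.1) by the mapping of Theorem 3.2. It is known that asymptotic regularity assumptions can be avoided by using Cesàro means [19]. The new feature here is the size of the residual relative to the number of calls.

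**Corollary 3.2** *Let $C\subset H_1$ and $Q\subset H_2$ be nonempty, closed and convex, let $F$ and $G$ satisfy* (A1)–(A4), *and let $A:H_1\to H_2$ be bounded and linear. Let $f:C\to C$ be a $\rho$-contraction with $\rho<1$. Let $T_1,\dots,T_l:C\to C$ be commuting asymptotically nonexpansive mappings with $Fix(\mathbf T)\cap\Omega\ne\emptyset$. Assume that:*

(i) *$\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

(ii) *$r_n\ge r>0$, $s_n\ge s>0$, $\gamma>0$ and $\gamma\|A\|^2<2$;*

(iii) *$\varepsilon_n\in(0,\frac14]$ and $\varepsilon_n/\alpha_n\to0$.*

*Let $W_n$ be the mapping of Theorem 3.2 for $\varepsilon=\varepsilon_n$. For $x_1\in C$, define*
$$\begin{cases}u_n=T^F_{r_n}\big(I-\gamma A^*(I-T^G_{s_n})A\big)x_n,\\ y_n=W_nu_n,\\ x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)y_n.\end{cases}$$
*Then $\{x_n\}$ and $\{y_n\}$ converge strongly to $z=P_{Fix(\mathbf T)\cap\Omega}f(z)$, and $\max_i\|y_n-T_iy_n\|=O(\varepsilon_n)$.*

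*In particular, for $\alpha_n=1/(n+1)$ and $\varepsilon_n=2^{-2^n}$, this residual is $O(\exp(-cN_n/\log^2N_n))$. Here $N_n$ is the total number of calls made up to $y_n$, and $c>0$ depends only on $l$.*

*Proof.* The point $z$ exists by Lemmas 2.1 and 2.2 and the contraction principle. Put $v_n=x_n-\gamma A^*(I-T^G_{s_n})Ax_n$ and
$$\eta_n=\gamma(2-\gamma\|A\|^2)\|(I-T^G_{s_n})Ax_n\|^2+\|u_n-v_n\|^2.$$
Firm nonexpansiveness gives
$$\langle Ax_n-Az,(I-T^G_{s_n})Ax_n\rangle\ge\|(I-T^G_{s_n})Ax_n\|^2,\qquad\|u_n-z\|^2\le\|v_n-z\|^2-\|u_n-v_n\|^2.$$
Expanding $\|v_n-z\|^2$, we obtain
$$\|u_n-z\|^2\le\|x_n-z\|^2-\eta_n. \tag{3.6}$$
By (3.4) and (3.6),
$$\|x_{n+1}-z\|\le\big(1-(1-\rho)\alpha_n+\varepsilon_n\big)\|x_n-z\|+\alpha_n\|f(z)-z\|.$$
So $\{x_n\}$ is bounded by (iii), and so are $\{u_n\}$ and $\{y_n\}$. Now (3.4) gives $\|y_n-T_iy_n\|=O(\varepsilon_n)$. Since $x_{n+1}-y_n\to0$ and $T_i$ is Lipschitz, also
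$$x_n-T_ix_n\to0,\qquad i=1,\dots,l. \tag{3.7}$$

Put $\beta_n=\langle f(z)-z,x_{n+1}-z\rangle$. Then
$$\begin{aligned}\|x_{n+1}-z\|^2&\le\|\alpha_n(f(x_n)-f(z))+(1-\alpha_n)(y_n-z)\|^2+2\alpha_n\beta_n\\&\le\alpha_n\rho^2\|x_n-z\|^2+(1-\alpha_n)\big(\|x_n-z\|^2-\eta_n\big)+O(\varepsilon_n)+2\alpha_n\beta_n.\end{aligned}$$
Let $a_n=\|x_n-z\|^2-\frac12\eta_n$. By (3.6), $a_n\ge\frac12\|x_n-z\|^2$. Once $\alpha_n\le\frac12$, we have
$$a_{n+1}\le\big(1-(1-\rho^2)\alpha_n\big)a_n+\alpha_nt_n,\qquad t_n=2\beta_n-\frac{\eta_{n+1}}{2\alpha_n}+O\Big(\frac{\varepsilon_n}{\alpha_n}\Big).$$

Next we show that $\limsup t_n\le0$. Otherwise $t_n\ge\delta>0$ along a subsequence, on which we may assume that $x_{n+1}\rightharpoonup\bar x$. Along it $\eta_{n+1}=O(\alpha_n)\to0$. Hence $v_{n+1}\rightharpoonup\bar x$ and, by Lemma 2.1,
$$(I-T_r^F)v_{n+1}\to0,\qquad(I-T_s^G)Ax_{n+1}\to0.$$
Together with (3.7) and Lemma 2.2, this gives $\bar x\in Fix(\mathbf T)\cap\Omega$. But then $\beta_n\to\langle f(z)-z,\bar x-z\rangle\le0$ along the subsequence, contradicting $t_n\ge\delta$.

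Lemma 2.3 now gives $a_n\to0$, so $x_n\to z$ and $y_n\to z$. For $\varepsilon_n=2^{-2^n}$, Theorem 3.2 gives $N_n=O(2^nn^2)$. Hence $N_n/\log^2N_n=O(2^n)$, which proves the last assertion. □

**Remark 3.3.** Our bounds count calls. If $T^mx$ can only be obtained by $m$ applications of $T$, the lower bound of [8] applies and nothing is gained. The constants that come from Lemma 2.7 are very large, and the number $\lambda$ in the proof of Theorem 3.2 is not explicit.

For one mapping, Theorems 3.2 and 3.3(a) determine the deterministic number of calls up to a factor of order $(\log\log\frac1\varepsilon)^2$. We do not know whether this factor can be removed. Nor do we know whether a single infinite sequence of exponents makes (1.3) hold for every $n$.
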